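# The Hardest Counting Processes to Reconstruct in Real Time through a Queue with Finite-Length Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler observes $K$ counters and reports them through a first-in-first-out exponential queue to a monitor that must never overestimate a count. The distortion is the time-average number of unreported events. In this paper, each packet has $k$ bits, and the counters form an arbitrary stationary source of total rate $\lambda$. Let $C$ be the capacity of the queue in nats, and let $H$ be the entropy of the order of magnitude of the count around a typical event. We show that the worst-case optimal distortion is $(1+o(1))\lambda(K+H)/C$ as $K+H\to\infty$. When the total count is a fixed ergodic process with $H<\infty$, the worst-case distortion per counter tends to $1/(e^{C/\lambda}-1)$ as $K\to\infty$. The hardest such source is a Poisson stream of geometric batches, for which neither advance knowledge nor a fixed decoding lag lowers this value. The corresponding rate-distortion theorem states that $\lambda\log(1+1/D)$ nats per unit time suffice at distortion $D$ for every counting process, and are necessary over long horizons for this source. Finally, a memoryless source can be reconstructed with finite distortion if and only if $H<\infty$. Our policies need no feedback for $k\ge2$ and use departure feedback for $k\le1$. All lower bounds allow feedback.

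## I. Introduction

Many monitoring tasks in the Internet of Things amount to keeping a remote copy of a set of counters. The copy lags behind because reports are occasional and wait in queues. Wang, Chen, and Ephremides [1] measured this lag by the area between a counting process and its reconstruction. They computed it for a Poisson process under uniform, threshold-based, and zero-wait sampling. Their analysis lets one packet hold any increment, an idealization they discuss in an appendix, and it leaves other counting processes and policies for future work.

These two restrictions are linked. With unlimited packets, uniform sampling gives a distortion equal to the event rate times the age of information [2], whatever the stationary source is and however many counters it has. With finite packets, the law of the source limits what can be reported. It is then natural to ask which source is hardest, what distortion it forces, and whether one policy can guarantee that distortion for the other sources.

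Two lines of work are related. The first studies causal estimation. Optimal sampling is known for the Wiener process with random delay [3], and for a class of continuous Markov processes under a bit-rate constraint [4]. Sequential rate-distortion theory treats Gauss–Markov sources [5], and adaptive quantizers stabilize linear systems whose noise has a moment of order above two [6].

The second line studies the compression of point processes. The area distortion is the total delay with which events are reported, so it is the criterion of Gallager's protocol information problem [7]. For Poisson arrivals at distortion $D$, Gallager proved a lower bound of $-\log(1-e^{-D})$ nats per event. Other bounds for jump processes appear in [8], [9]. Exact solutions are known for different criteria, namely one-sided error in exponential interarrival times [10], a queueing distortion [11], and covering distortions [12], [13]. The closest in spirit are [10], which gives the exponential law the role usually played by the Gaussian, and [12], which also covers arbitrary point patterns. These exact solutions do not treat the area criterion or real-time operation.

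In this work, we solve the worst-case problem for the area distortion, asymptotically and with exact constants. The contributions are as follows.

*1) The worst-case distortion over all stationary sources:* For $K$ counters and scale entropy at most $H$, the worst-case optimal distortion per unit event rate is $(1+o(1))(K+H)/C$ as $K+H\to\infty$. Thus each counter costs one nat, and the unknown order of magnitude of the traffic costs $H$ nats. The policy needs no assumption on dependence over time or between counters.

*2) The hardest counting process:* Over long horizons, the largest rate-distortion function among counting processes of rate $\lambda$ is $\lambda\log(1+1/D)$. It is attained by Poisson arrivals of geometric batches with mean $1+D$. When a fixed ergodic stream with $H<\infty$ is spread over many counters, the same tradeoff is achieved in real time through the queue.

*3) The condition under which finite packets suffice:* For memoryless sources, finite distortion is possible exactly when $H<\infty$. For all stationary sources, a finite $X\log\log X$ moment of the count $X$ in a window is sufficient, and no moment of smaller order is.

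Section II gives the model. Section III constructs the policy and proves the matching lower bound. Section IV identifies the hardest counting process. Section V determines when the distortion is finite, and Section VI concludes.

## II. System Model

Logarithms are natural unless a base is shown, $|v|$ is the $1$-norm, and vector inequalities hold coordinatewise. A *counting path* is a nondecreasing, right-continuous, integer-valued function that starts at zero. Simultaneous events are allowed. A *source* is a vector $N(t)=(N_1(t),\dots,N_K(t))$ of random counting paths with jointly stationary increments and total rate $\lambda=\mathbb E|N(1)|\in(0,\infty)$.

One sampler observes $N$ and inserts packets of $k\ge0$ bits into an initially empty first-in-first-out queue. Service times are i.i.d. exponential with rate $\mu$ and independent of the source. The sampler chooses the times and contents of packets from the past of $N$ and from an independent random seed shared with the monitor. With *feedback*, it also sees past departure times.

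The monitor forms $\hat N(t)$ from the seed and from the times and contents of the departures up to $t$. As in [1], the reconstruction satisfies $\hat N\le N$. Rounding up and taking running maxima can only improve it, so we take its coordinates to be counting paths. A *policy* specifies both the sampler and the monitor.

**Definition 1.** The average distortion of a policy is
$$\Theta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|N(t)-\hat N(t)|\,dt. \tag{1}$$
Its infimum over all policies, with feedback allowed, is denoted by $\Theta^*$.

The ratio $\Theta/\lambda$ measures the mean reporting delay of an event. The capacity of the queue, including the information carried by timing, is [14]
$$C=\begin{cases}2^k\mu/e,&k\in\{0,1\},\\ \mu k\log2,&k\ge2.\end{cases} \tag{2}$$
The parameters $\mu$ and $k$ are fixed throughout, and constants may depend on them.

The *scale* of an integer $x\ge1$ is $J(x)=\lfloor\log_2x\rfloor$, and we set $J(0)=-1$.

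**Definition 2.** Let $X=|N(1/\mu)|$. The scale law and the scale entropy of the source are
$$p_j=\frac{\mathbb E[X\mathbf 1\{J(X)=j\}]}{\mathbb EX}\quad(j\ge0),\qquad H=\sum_jp_j\log\frac1{p_j}. \tag{3}$$
For any law $\pi$ on the nonnegative integers, let $H_\pi=\sum_jp_j\log(1/\pi_j)\ge H$.

Thus $p$ describes the window that contains a typical event. Table I summarizes the results.

**Table I. The optimal distortion for three classes of sources**

| Sources | Regime | Distortion |
|---|---|---|
| Stationary, scale entropy at most $H$ | $K+H\to\infty$ | worst case $\Theta^*\sim\lambda(K+H)/C$ |
| Fixed ergodic total count, $H<\infty$ | $K\to\infty$ | worst case $\Theta^*\sim K/(e^{C/\lambda}-1)$ |
| Memoryless, $K$ fixed | $H\to\infty$ | $\Theta^*\sim\lambda H/C$, uniformly over the class |

## III. Reconstruction of Arbitrary Sources

In this section, we first record two facts about the queue as a channel. We then construct a policy and bound its distortion. At last, we show that the bound is asymptotically sharp.

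### A. The Queue as a Channel

The next two lemmas adapt standard coding arguments. Their proofs are in Appendices A and B.

**Lemma 1.** For every $R\in(0,C)$ there are a constant $c_R$ and a transmission scheme with the following property. If bits are presented periodically at $R/\log2$ bits per unit time, the monitor outputs them in order and without error. For every fixed bit sequence, each bit has expected delay at most $c_R$. The scheme uses feedback only if $k\le1$.

For $s>0$, put $\kappa=\max\{2^k,e\}$ and
$$C_s=\mu\Big(\frac{2^k}{\kappa}+\frac{\kappa^s-1-s}{s}\Big).$$
Then $C_s$ decreases to $C$ as $s\downarrow0$.

**Lemma 2.** Consider an interval of length $u$, and condition on the seed and on the system history up to its start. Let $O$ be the record of departure times and contents in the interval. Suppose the sampler's actions are determined by past departures and by a random element $\xi$ independent of the remaining service times. Then there is a law $Q$, depending only on $u$, such that for every event $\mathcal E$ and every $s>0$,
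$$\Pr\{(\xi,O)\in\mathcal E\}\le\big[e^{C_su}\,(P_\xi\times Q)(\mathcal E)\big]^{s/(1+s)}. \tag{4}$$
Moreover, $I(\xi;O)\le Cu$.

### B. The Level-Set Policy

The sampler keeps a *backlog* $v\in\mathbb Z_+^K$ of events that it has not yet described. Each report says that every counter in a certain set may be raised by a common amount $y$. The sampler is free to choose any set of counters whose backlogs are at least $y$, and this freedom makes the set cheap to name. The key observation is that the tail of the backlog cannot lie everywhere below the geometric tail with the same mean.

**Lemma 3.** Let $w\ge1$ be an integer and let $z>0$. There is a codebook of at most $2(Kw)^2(1+1/z)^w$ vectors $g\in\mathbb Z_+^K$, each with $w\le|g|<2w$, such that every $v\in\mathbb Z_+^K$ with
$$|v|\ge Kz+w(1+\log w) \tag{5}$$
satisfies $g\le v$ for some codeword $g$.

*Proof.* Put $q=z/(1+z)$. Draw a random vector as follows. Choose $y$ uniformly from $\{1,\dots,w\}$, choose a uniform set of $m=\lceil w/y\rceil$ counters, and assign $y$ to these counters and zero to the others. Discard the draw if $m>K$. The total $my$ lies in $[w,2w)$.

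Fix $v$ satisfying (5), and let $\mathcal A_y=\{a:v_a\ge y\}$. We claim that for some $y\le w$, a uniform $m$-set lies in $\mathcal A_y$ with probability at least $q^w/K$. If $\mathcal A_w$ is nonempty, take $y=w$. Otherwise some $y<w$ satisfies
$$\#\mathcal A_y\ge Kq^y+w/y,$$
since summing the opposite inequalities would give $|v|=\sum_{y<w}\#\mathcal A_y<Kz+w(1+\log w)$. For this $y$ we have $\#\mathcal A_y-(m-1)\ge\max\{Kq^y,1\}$. Hence
$$\prod_{i=0}^{m-1}\frac{\#\mathcal A_y-i}{K-i}\ge\frac{q^{y(m-1)}}K\ge\frac{q^w}K,$$
which proves the claim.

Now make $\lceil(Kw)^2q^{-w}\rceil$ independent draws. The probability that none has height $y$ and support in $\mathcal A_y$ is at most $e^{-Kw}$. There are at most $w2^K<e^{Kw}$ pairs $(y,\mathcal A_y)$, so some outcome of the draws serves every $v$. ∎

Up to lower-order terms, one nat therefore reports
$$\psi(z)=\frac1{\log(1+1/z)}$$
events when the mean backlog per counter is $z$. This function is the logarithmic mean of $z$ and $z+1$. Consequently, for $0<\alpha\le1$,
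$$\sqrt{z(z+1)}\le\psi(z)\le z+\tfrac12,\qquad\psi'(z)=\frac{\psi(z)^2}{z(z+1)}\ge1,\qquad\psi(\alpha z)\ge\alpha\psi(z). \tag{6}$$
For large $K$, set
$$n=\sqrt K,\qquad\varepsilon=K^{-1/5},\qquad\theta=(1-4\varepsilon)\frac nK,\qquad b=\Big\lceil\frac{n+12\log K}{\log2}\Big\rceil. \tag{7}$$

**Lemma 4.** For all large $K$, every $v\in\mathbb Z_+^K$ with total $F$ can be assigned an integer vector $0\le g\le v$ such that
$$\theta F\le|g|\le\lceil F/2\rceil,\qquad\text{and}\qquad|g|\ge\theta K\psi(F/K)\ \text{ if }F\ge K^{3/4}. \tag{8}$$
A monitor that knows $J(F)$ can recover $g$ from $b$ bits.

*Proof.* We apply Lemma 3 after rounding $v$ to a unit determined by $J(F)$. The calculation is in Appendix C. ∎

It remains to keep the monitor informed of the scale. Moderate changes are sent as differences, as in adaptive quantization [6]. After a large jump, the new scale is announced with a prefix code for the integers, as in [15]. Given a design law $\pi$, define
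$$\tilde\pi_j=\frac13\sum_{i\ge0}\pi_i2^{-|i-j|},\qquad\ell(x)=\Big\lceil\frac1b\log_2\frac1{\tilde\pi_{J(x)}}\Big\rceil\quad(x\ge1),$$
and $\ell(0)=0$. Since $\sum_{j\ge0}\tilde\pi_j\le1$, there is a prefix code in which $J(x)$ takes $\ell(x)$ symbols of $b$ bits each. The function $j\mapsto\log_2\tilde\pi_j$ is $1$-Lipschitz. Hence, for positive integers $x,x',l$,
$$|J(x)-J(x')|\le lb\quad\Longrightarrow\quad\ell(x')\le\ell(x)+l. \tag{9}$$

Every $\tau$ time units, the sampler forms a *frame* consisting of a header and a body of $b$ bits.

**Algorithm 1 (level-set policy).** Start with $v=0$ and $F_0=B_0=0$. At time $i\tau$, $i\ge1$, do the following.

1. Add the increment of $N$ over $((i-1)\tau,i\tau]$ to $v$. Let $x_i$ be the total of this increment, and let $F_i=|v|$.
2. If $x_i>KB_{i-1}$, *restart*: abandon any unfinished prefix codeword and begin the codeword of $J(x_i)$. The header signals the restart and gives $J(F_i)-J(x_i)$.
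3. If there is no restart, the header gives $J(F_i)-J(F_{i-1})$.
4. If a prefix codeword is unfinished, the frame is *announcing*. Its body is the next symbol of that codeword.
5. Otherwise the frame is *draining*. Its body describes the vector $g$ of Lemma 4. The sampler subtracts $g$ from $v$, and the monitor adds $g$ to $\hat N$ on receipt.
6. Set $B_i=|v|$.

The difference in step 2 is $0$ or $1$. In step 3 we have $\lfloor F_{i-1}/2\rfloor\le F_i\le(K+1)F_{i-1}$, so the difference lies between $-1$ and $\lceil\log_2(K+1)\rceil$. For large $K$ the header therefore fits in $\lceil\log_2K\rceil$ bits. The monitor recognizes the end of a prefix codeword, and this codeword together with the headers determines $J(F_i)$ until the next restart. Thus every draining frame can be decoded, and $\hat N\le N$ always holds.

**Lemma 5.** For large $K$, every input sequence, and every $m$,
$$\sum_{\substack{i\le m\\ \text{draining}}}B_i\le\frac1\theta\sum_{i\le m}x_i,\qquad\sum_{\substack{i\le m\\ \text{announcing}}}B_i\le\Big(1+\frac2K\Big)\sum_{i\le m}x_i\ell(x_i). \tag{10}$$

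*Proof.* A draining frame removes at least $\theta F_i\ge\theta B_i$ events, and no event is removed twice. This gives the first bound.

Divide the announcing frames into runs, each beginning at a restart. Consider a run $i,\dots,i+r-1$, and write $x=x_i$. Then $r\le\ell(x)$ and $B_{i-1}<x/K$. Nothing is removed during the run, so
$$\sum_{l=0}^{r-1}B_{i+l}\le\Big(1+\frac1K\Big)x\ell(x)+\sum_{l=1}^{r-1}x_{i+l}\big(\ell(x)-l\big).$$
No further restart occurs in the run, so $x_{i+l}\le2(K+1)^lx$. For large $K$ this gives $J(x_{i+l})\le J(x)+lb$.

If also $J(x_{i+l})\ge J(x)-lb$, then (9) bounds the $l$th term by $x_{i+l}\ell(x_{i+l})$. Otherwise $x_{i+l}\le x2^{-lb}$. All terms of this second kind add up to at most $x\ell(x)/(2^b-1)\le x\ell(x)/K$. Summing over the runs proves the second bound. ∎

**Theorem 1.** For every $\eta>0$ there is a constant $c_\eta$ with the following property. For every $K$ and $\pi$, one policy achieves
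$$\Theta\le\lambda\Big((1+\eta)\frac{K+H_\pi}{C}+c_\eta\Big) \tag{11}$$
for all sources with $K$ counters. The policy does not depend on $\lambda$, and it uses feedback only if $k\le1$.

*Proof.* Fix $R<C$ and first let $K$ be large. Let $\tau$ be the smallest multiple of $1/\mu$ with $R\tau\ge(b+\lceil\log_2K\rceil+1)\log2$. Then $\tau=(1+o(1))n/R$. Present frame $i$ to the scheme of Lemma 1 during $(i\tau,(i+1)\tau]$, padding with zeros. The bit sequence depends only on the source. Given the source, each frame is therefore received within expected time $\tau+c_R$ of its formation.

During $[i\tau,(i+1)\tau)$, the distortion consists of at most $x_{i+1}$ new events, the $B_i$ events of the backlog, and the events described in frames not yet received. Hence
$$\Theta\le\lambda(2\tau+c_R)+\limsup_{m\to\infty}\frac1m\sum_{i\le m}\mathbb EB_i. \tag{12}$$

To bound $\mathbb E[x_1\ell(x_1)]$, write $x_1=X_1+\dots+X_{\mu\tau}$, where the $X_l$ are the totals in successive windows of length $1/\mu$. For $X_l\ge1$, the definition of $\tilde\pi$ gives
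$$\log\frac1{\tilde\pi_{J(x_1)}}\le\log\frac1{\pi_{J(X_l)}}+\log\frac{6x_1}{X_l}.$$
Multiply by $X_l$, sum over $l$, and use $\sum_lX_l\log(x_1/X_l)\le x_1\log(\mu\tau)$. Since $b\log2\ge n$, taking expectations yields
$$\mathbb E[x_1\ell(x_1)]\le\lambda\tau\Big(1+\frac{H_\pi+\log(6\mu\tau)}n\Big). \tag{13}$$

Combining (10), (12), and (13), and noting that $\tau/\theta=(1+o(1))K/R$, we obtain
$$\Theta\le\lambda\Big((1+o(1))\frac{K+H_\pi}R+c_R\Big).$$
The $o(1)$ term tends to zero as $K\to\infty$, uniformly in the source and in $\pi$. Taking $R$ close to $C$ proves (11) for $K\ge K_0(\eta)$. For smaller $K$, add identically zero counters to reach $K_0(\eta)$ and enlarge $c_\eta$. ∎

The choice $\pi=p$ gives $H_\pi=H$. The choice $\pi_j=1/((j+1)(j+2))$ requires no knowledge of the source and gives
$$H_\pi\le\frac{2\,\mathbb E[X\log(2+J(X))]}{\mathbb EX}. \tag{14}$$

### C. The Lower Bound of the Worst-Case Distortion

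**Theorem 2.** For all $K\ge1$, $H\in[0,\infty)$, $\lambda>0$, and $s>0$, there is a source with $K$ counters, total rate $\lambda$, and scale entropy at most $H$ for which
$$\Theta^*\ge\lambda\,\frac{K+H-4-1/s}{C_s}. \tag{15}$$
Consequently, the supremum of $\Theta^*$ over such sources is $(1+o(1))\lambda(K+H)/C$ as $K+H\to\infty$, uniformly in $\lambda$.

*Proof.* Let $L=\lfloor e^H\rfloor$, and let $j_0$ be a large integer. Draw $j$ from $\{j_0,\dots,j_0+L-1\}$ with probability proportional to $2^{-j}$. Then draw $V$ uniformly from the vectors in $\mathbb Z_+^K$ with total $2^j$. The source consists of independent copies of $V$, arriving with period $T_0=\mathbb E|V|/\lambda$ and uniform phase.

Let $\tilde{\Pr}$ denote the law obtained by weighting $V$ by $|V|$. Under this law, $j$ is uniform. For large $j_0$ we have $T_0>1/\mu$, so the scale entropy is $\log L\le H$.

Consider one arrival $V$, and condition on the phase, the seed, and the earlier history. These are independent of $V$. Let $N^-$ be the count just before the arrival. At lag $u<T_0$, the vector $Y_u=(\hat N-N^-)_+$ satisfies $Y_u\le V$. The distortion at that time is at least $|V|Z_u$, where $Z_u=1-|Y_u|/|V|$. The expected distortion area over the period is therefore at least
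$$\lambda T_0\int_0^1\!\int_0^{T_0}\tilde{\Pr}\{Z_u>z\}\,du\,dz. \tag{16}$$

Fix $z\in(0,1)$ and $y\in\mathbb Z_+^K$, and consider the event $\{V\ge y,\ |V|-|y|\le z|V|\}$. It requires $|y|\le2^j\le|y|/(1-z)$, which leaves at most $1-\log_2(1-z)$ values of $j$. For each of them, counting the possible vectors $V-y$ bounds the conditional probability by
$$\prod_{i=1}^{K-1}\frac{z2^j+i}{2^j+i}\le(z+K2^{-j_0})^{K-1}.$$
Thus the event has $\tilde{\Pr}$-probability at most
$$Q_z=L^{-1}\big(1-\log_2(1-z)\big)(z+K2^{-j_0})^{K-1}.$$

Under the product law of Lemma 2, $Y_u$ is independent of $\xi=V$. Hence $\tilde{\Pr}\{Z_u\le z\}\le(Q_ze^{C_su})^{s/(1+s)}$. Put $u_z=C_s^{-1}\log(1/Q_z)$. Uniformly in $z$, this is at most linear in $j_0$, so $u_z\le T_0$ for large $j_0$. Integrating over $0\le u\le u_z$ gives
$$\int_0^{T_0}\tilde{\Pr}\{Z_u>z\}\,du\ge\frac{\log(1/Q_z)-1-1/s}{C_s},$$
and this inequality is trivial if $u_z\le0$.

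Finally, $\log L\ge H-\log2$ and $\int_0^1\log(1/z)\,dz=1$. Jensen's inequality gives $\int_0^1\log(1-\log_2(1-z))\,dz<1$. Therefore $\int_0^1\log(1/Q_z)\,dz\ge K+H-3$ for large $j_0$, and (16) proves (15). The last assertion follows from (15) and Theorem 1 by taking $s$ and $\eta$ small. ∎

## IV. The Hardest Counting Process

The source in Theorem 2 concentrates its events in rare, large bursts. In this section we treat traffic whose total count does not change with $K$. We first solve the worst-case rate-distortion problem for one counter, and then show that its solution governs real-time reconstruction.

### A. The Largest Rate-Distortion Function

For counting paths $y\le x$ on $[0,T]$, let $S(x,y)=\int_0^T(x-y)\,dt$ be the area between them. For a scalar counting process $N$, define
$$R_T(D)=\inf\Big\{\frac1TI(N;Y):\ Y\le N,\ \ \mathbb ES(N,Y)\le DT\Big\},$$
where $Y$ is a random counting path. No causality is imposed.

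**Definition 3.** For $\lambda,D>0$, put $q=D/(1+D)$ and $\sigma=\lambda/(D(1+D))$. The geometric-batch source $\mathrm{GB}(\lambda,D)$ is the compound Poisson process in which batches of size $m\ge1$ arrive at rate $\sigma q^m$.

This source has event rate $\lambda$, batch rate $\sigma D$, and mean batch size $1+D$.

Describe a path $x$ by its number of jumps $r(x)$, its ordered jump times, and its jump sizes. Write $dx$ for Lebesgue measure on the times and counting measure on the rest. For any $\sigma>0$, the compound Poisson process with batch rates $\sigma q^m$ has density
$$\sigma^{r(x)}q^{x(T)}e^{-\sigma DT}. \tag{17}$$

The proof of the next lemma uses the motion of one particle in a lattice version of Hammersley's process [16], run in both directions of time.

**Lemma 6.** Let $\sigma>0$. For every counting path $x$,
$$\int\sigma^{r(y)}e^{-\sigma S(x,y)}\mathbf 1\{y\le x\}\,dy=1. \tag{18}$$
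For every counting path $y$ and every integer $m\ge0$,
$$\int\sigma^{r(x)}e^{-\sigma S(x,y)}\mathbf 1\{y\le x,\ x(T)=m\}\,dx\le1. \tag{19}$$

*Proof.* Start a Markov chain at zero. At time $t$, let it jump from level $i$ to each integer in $(i,x(t)]$ at rate $\sigma$. Its total jump rate is $\sigma(x(t)-i)$, so its path density is the integrand of (18).

For (19) we may assume $m\ge y(T)$. Run a chain backward from level $m$ at time $T$. At time $t$, let it jump from level $i$ to each integer in $[y(t),i)$ at rate $\sigma$. Outside the null set on which $x$ and $y$ share a jump time, the integrand of (19) is the density of this chain. The integral is the probability that the chain ends at level zero. ∎

**Theorem 3.** Let $\lambda,D,T>0$. Every counting process with $\mathbb EN(T)\le\lambda T$, stationary or not, satisfies
$$R_T(D)\le\lambda\log(1+1/D). \tag{20}$$
The source $\mathrm{GB}(\lambda,D)$ satisfies
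$$R_T(D)\ge\lambda\log(1+1/D)-\frac{1+\log(1+\lambda T)}T. \tag{21}$$

*Proof.* Put $q=D/(1+D)$. For any $\sigma>0$, generate $Y$ from $N$ by the kernel (18). Mutual information is at most the mean divergence of this kernel from the law (17). Therefore
$$I(N;Y)\le\mathbb E\big[-\sigma S(N,Y)+Y(T)\log(1/q)\big]+\sigma DT.$$
With $D_\sigma=\mathbb ES(N,Y)/T$, this gives
$$R_T(D_\sigma)+\sigma D_\sigma\le\lambda\log(1+1/D)+\sigma D. \tag{22}$$

The function $R_T$ is nonnegative, convex, and nonincreasing. It is finite on $(0,\infty)$, as (22) shows when $D$ is small and $\sigma$ is large. If it has a subgradient $-\sigma<0$ at $D$, then the left side of (22) is at least $R_T(D)+\sigma D$, which proves (20). If zero is a subgradient, then $R_T(D)\le R_T(D_\sigma)$, and we let $\sigma\downarrow0$.

Now let $N$ be $\mathrm{GB}(\lambda,D)$, with $\sigma$ as in Definition 3. Let $\rho$ be the law of $N(T)$, and put
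$$f(x,y)=\mathbf 1\{y\le x\}\,e^{-\sigma S(x,y)}\,q^{-x(T)}e^{\sigma DT}\rho(x(T)).$$
By (17) and (19), $\mathbb Ef(N,y)\le\sum_m\rho(m)=1$ for every fixed $y$. The variational inequality for divergence then gives $I(N;Y)\ge\mathbb E\log f(N,Y)$ for every $Y\le N$. The entropy of $N(T)$ is at most $1+\log(1+\lambda T)$. Hence
$$I(N;Y)\ge\lambda T\log(1+1/D)+\sigma\big(DT-\mathbb ES(N,Y)\big)-1-\log(1+\lambda T), \tag{23}$$
which implies (21). ∎

In the language of [7], at mean delay $d$ the arrival times of any traffic of rate $\lambda$ require at most $\log(1+1/(\lambda d))$ nats per message. This bound is the best possible for every $\lambda$ and $d$.

### B. Real-Time Reconstruction of Steady Traffic

**Theorem 4.** Let $\lambda>0$ and $D_0=1/(e^{C/\lambda}-1)$.

(a) Fix the law of an ergodic scalar source with rate $\lambda$ and $H_\pi<\infty$, and let $z>D_0$. With $R$ close enough to $C$, Algorithm 1 achieves $\Theta\le K(z+o(1))$ as $K\to\infty$. This holds uniformly over all sources with $K$ counters whose total count $|N|$ has the fixed law. Feedback is used only if $k\le1$.

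(b) For every $K$, if the counters are independent copies of $\mathrm{GB}(\lambda/K,D_0)$, then every policy has $\Theta\ge KD_0$. This remains true if the sampler has feedback and knows the entire source in advance, and the monitor may use departures up to $t+h$ to form $\hat N(t)$, for any fixed $h$.

The total count in (b) is $\mathrm{GB}(\lambda,D_0)$ for every $K$. It is ergodic and has finite scale entropy, so (a) applies to it and $\Theta^*/K\to D_0$.

*Proof.* (a) Since $C\psi(D_0)=\lambda$, we can choose $R<C$ with $R\psi(z)>\lambda$. Put
$$a=\theta K\psi(z),\qquad G_i=(B_i-Kz)_+,$$
and take $K$ so large that $Kz\ge K^{3/4}$.

By (6) and (8), a draining frame with $F_i>Kz$ removes at least $a+\theta(F_i-Kz)$ events. If $F_i\le Kz$, then $G_i=0$. Since $F_i-Kz\le G_{i-1}+x_i$, every draining frame satisfies
$$G_i\le(1-\theta)G_{i-1}+(x_i-a)_+.$$
In an announcing frame with $G_i>0$, we have $G_i\le G_{i-1}+x_i$, $G_{i-1}\le B_i$, and $a\le aB_i/(Kz)$. Thus every announcing frame satisfies
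$$G_i\le(1-\theta)G_{i-1}+(x_i-a)_++\theta\big(1+\psi(z)/z\big)B_i.$$
Summing these inequalities and using (10) gives
$$\limsup_{m\to\infty}\frac1m\sum_{i\le m}\mathbb EG_i\le\frac{\mathbb E(x_1-a)_+}\theta+2\Big(1+\frac{\psi(z)}z\Big)\mathbb E[x_1\ell(x_1)].$$

The right side depends on the source only through its total count. Its second term is $O(\sqrt K)$ by (13). The ergodic theorem gives $x_1/\tau\to\lambda$ in $L^1$, while $a/\tau\to R\psi(z)>\lambda$. The first term is therefore $o(\tau/\theta)=o(K)$. Since $B_i\le Kz+G_i$, (12) proves the claim.

(b) Condition on the seed, and restrict $N$ and $\hat N$ to $[0,T]$. Apply Lemma 2 with the entire source as $\xi$. By independence of the counters,
$$C(T+h)\ge I(N;\hat N)\ge\sum_{l=1}^KI(N_l;\hat N_l).$$
Now apply (23) to each counter and use $\lambda\log(1+1/D_0)=C$. With $\sigma$ the parameter of $\mathrm{GB}(\lambda/K,D_0)$, we obtain
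$$\sigma\Big(KD_0T-\mathbb E\int_0^T|N-\hat N|\,dt\Big)\le Ch+K\big(1+\log(1+\lambda T)\big).$$
Average over the seed, divide by $T$, and let $T\to\infty$. ∎

For the hardest steady source, real-time operation thus costs nothing asymptotically. Among reconstructions that never overestimate, no interpolation with a fixed lag improves the leading term.

## V. When Finite-Length Packets Suffice

With unlimited packets, stable uniform sampling gives finite distortion for every source. We now show that this fails for every finite $k$, and we locate the boundary.

**Definition 4.** A source is *memoryless* if there is a random phase $U\in[0,1/\mu)$ with the following property. Given $U$, the path on $[0,U]$ and the increment paths on the windows $(U+(i-1)/\mu,\,U+i/\mu]$, $i\ge1$, are independent, and the total of each window has the law of $X$.

Compound Poisson sources are memoryless. So are i.i.d. batches that arrive with period $1/\mu$ and uniform phase.

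**Theorem 5.** For every $\eta\in(0,1)$ there is a constant $c_\eta$ such that every memoryless source satisfies
$$(1-\eta)\frac HC-c_\eta\le\frac{\Theta^*}\lambda\le(1+\eta)\frac{K+H}C+c_\eta. \tag{24}$$
In particular, $\Theta^*<\infty$ if and only if $H<\infty$. The lower bound also holds for real-valued reconstructions that may overestimate.

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $\delta\in(0,1/2)$ and $s>0$. Put $m=\mathbb EX=\lambda/\mu$ and $\gamma=(1+\delta)C_s/\mu$. Condition on the phase and fix a time $t$. Number the complete windows before $t$ backward as $u=1,\dots,u_t$, and let $X_u$ be their totals. Window $u$ starts at most $(u+1)/\mu$ before $t$.

Let $h_u=m(u+1)^2/\delta$, and let $\mathcal B_u$ be the event that $X_l\le h_l$ for all $l\ne u$. Markov's inequality gives $\Pr(\mathcal B_u)\ge1-\delta$. The events $\mathcal B_u\cap\{X_u>h_u\}$ are disjoint.

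Fix $u$. Condition on the seed, the source increments outside window $u$, and the system history up to the start of that window. This determines $\mathcal B_u$ and leaves the law of the window unchanged. The quantity
$$Z=\sum_{l=1}^K\hat N_l(t)-\big(|N(t)|-X_u\big)$$
is now a function of the subsequent departures, and the error at time $t$ is at least $|X_u-Z|$.

Let $\mathcal L$ be the set of scales of the positive integers in
$$(Z/2,\,Z/\delta)\ \cup\ \big[m(u+1)^{-2},\,h_u\big].$$
It has at most $L_u=5+2\log_2(1/\delta)+4\log_2(u+1)$ elements. If $X_u\ge m(u+1)^{-2}$ and $J(X_u)\notin\mathcal L$, then $X_u>h_u$ and $|X_u-Z|\ge(1-\delta)X_u$.

Weight the law of window $u$ by $X_u/m$, and denote the result by $\tilde{\Pr}$. Then $J(X_u)$ has law $p$, and $\tilde{\Pr}\{X_u<m(u+1)^{-2}\}\le(u+1)^{-2}$. Put $\iota=-\log p_{J(X_u)}$. Under the product law of Lemma 2, the event $\{J(X_u)\in\mathcal L,\ \iota>\gamma(u+1)\}$ has probability at most $L_ue^{-\gamma(u+1)}$. By (4), its $\tilde{\Pr}$-probability is at most
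$$\epsilon_u=\big(L_ue^{-\delta C_s(u+1)/\mu}\big)^{s/(1+s)}.$$

Adding the contributions of the disjoint events gives
$$\mathbb E|N(t)-\hat N(t)|\ge(1-\delta)^2m\sum_{u=1}^{u_t}\Big(\tilde{\Pr}\{\iota>\gamma(u+1)\}-\epsilon_u-(u+1)^{-2}\Big).$$
The subtracted terms have a finite sum that does not depend on the source. Since $\iota$ has mean $H$ under $\tilde{\Pr}$,
$$\sum_{u\ge1}\tilde{\Pr}\{\iota>\gamma(u+1)\}\ge H/\gamma-2.$$
Let $t\to\infty$, and take $\delta$ and $s$ small. This proves the lower bound, including the case $H=\infty$. ∎

**Corollary 1.** Every source with $\mathbb E[X\log\log(X+3)]<\infty$ has $\Theta^*<\infty$. Conversely, let $\varphi\ge0$ satisfy $\varphi(x)=o(\log\log x)$. There is a scalar source with $\mathbb E[X\varphi(X)]<\infty$ for which $\Theta^*=\infty$ for every packet length $k$.

*Proof.* The first statement follows from Theorem 1 and (14). For the second, choose integers $n_r$, $r\ge1$, such that $n_{r+1}\ge2n_r$, $\log n_r\ge2^r$, and
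$$\varphi(2^j)\le2^{-r}\log n_r\qquad\text{for }n_r\le j<2n_r.$$
On these ranges put $p_j=\alpha/(n_r\log n_r)$, where $\alpha$ makes $p$ a probability law. Then $\sum_jp_j\varphi(2^j)\le\alpha$. Since $p_j\le1/n_r$, each range contributes at least $\alpha$ to the entropy, so $H=\infty$.

Let i.i.d. batches arrive with period $1/\mu$ and uniform phase. Give them size $2^j$ with probability $p_j2^{-j}$ and size zero otherwise. This source is memoryless and has scale law $p$, so Theorem 5 applies. ∎

## VI. Conclusion

We have studied the real-time reconstruction of arbitrary stationary counters through an exponential queue with finite-length packets, when the monitor may not overestimate. For large $K+H$, the worst-case optimal distortion is asymptotic to $\lambda(K+H)/C$. For a fixed ergodic stream of finite scale entropy spread over many counters, the worst-case distortion per counter tends to $1/(e^{C/\lambda}-1)$, and geometric batches attain it. For memoryless sources, the scale entropy decides whether finite distortion is possible at all.

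Several questions remain. The results do not give the exact optimum for a single Poisson counter, or its rate-distortion function. For $k\le1$, we do not know whether the constants can be attained without feedback. The codebooks of Lemma 3 come from a random construction, and explicit ones with fast encoding would be needed in practice.

## Appendix A: Proof of Lemma 1

Group the bits into blocks, which become ready with a fixed period $P$. Let $Z_i$ be the time needed to deliver block $i$ once its transmission starts.

For $k\ge2$, a block has $k$ bits and is inserted as one packet when it is ready. Then $Z_i$ is a service time, and $\mathbb EZ_i=1/\mu<P$ because $R<C$.

For $k\le1$, the sampler waits a chosen time $w\ge0$ after each departure, or after the start of the block, before inserting the next packet. The monitor observes $w$ plus an independent exponential service time. When the waits in each codeword average at most $\bar w$, this additive channel has capacity $\log(1+\mu\bar w)$ per use [10], [14]. Choose $1+\mu\bar w=e/2^k$. Including the contents, the capacity is then one nat per packet, and $\bar w+1/\mu=1/C$. Hence, for $\delta>0$ and large $m$, there is a code of $m$ packets that carries $\lfloor m(1-\delta)/\log2\rfloor$ bits. Its maximal error probability is at most $\delta$, and each codeword has expected duration at most $m/C$.

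We remove errors by a confirmation step in the manner of [17]. Through feedback, the sampler knows whether the monitor has decoded correctly. If so, it inserts one more packet immediately. If not, it first waits for $\Delta=\mu^{-1}\log(1/\delta)$. The monitor accepts the block only if this packet departs less than $\Delta$ after the preceding one. Otherwise the attempt is repeated. A wrong block is never accepted, and both sides know when each attempt starts.

An attempt succeeds with probability at least $1-2\delta$, so Wald's identity gives
$$\mathbb EZ_i\le\frac{m/C+\Delta+1/\mu}{1-2\delta}.$$
This is less than $P$ when $\delta$ is small and $m$ is large.

In both cases, for a fixed bit sequence the $Z_i$ are independent. Each has one of finitely many laws, all with exponential tails and mean less than $P$. There are therefore $\alpha>0$ and $\rho<1$ with $\mathbb Ee^{\alpha(Z_i-P)}\le\rho$. By Lindley's recursion, the waiting time of block $i$ is
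$$W_i=\max_{0\le l<i}\sum_{j=i-l}^{i-1}(Z_j-P).$$
Thus $\mathbb Ee^{\alpha W_i}\le1/(1-\rho)$. The delay of a bit is at most $P+W_i+Z_i$, whose mean is uniformly bounded. ∎

## Appendix B: Proof of Lemma 2

We combine the point-process description of the queue in [18] with an Arimoto-type bound [19]. Let $Q$ be the law of $2^k$ independent Poisson processes of rate $\nu=\mu/\kappa$, one for each packet content.

Given $\xi$, past departures determine whether the queue is empty and which packet is in service. Departures with content $c$ therefore have a predictable intensity $\alpha_c(t)\in\{0,\mu\}$, and at most one of these intensities is nonzero at any time. The likelihood ratio with respect to $Q$ is [20]
$$\Lambda=\prod_{(t,c)\in O}\frac{\alpha_c(t)}\nu\;\exp\Big(-\int_0^u\sum_c(\alpha_c(t)-\nu)\,dt\Big).$$
Let $\Lambda'$ be the same expression for the bounded intensities $\nu(\alpha_c/\nu)^{1+s}$, so that $\mathbb E_Q\Lambda'=1$. Then
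$$\Lambda^{1+s}=\Lambda'\exp\int_0^u\sum_c\Big(\nu(\alpha_c/\nu)^{1+s}-(1+s)\alpha_c+s\nu\Big)dt.$$

The sum equals $sC_s$ when the queue is busy, and $s2^k\nu\le sC_s$ when it is empty. Hence $\mathbb E_Q\Lambda^{1+s}\le e^{sC_su}$ for every $\xi$, and Hölder's inequality gives (4). By Jensen's inequality under the true law,
$$I(\xi;O)\le\mathbb E\log\Lambda\le\frac1s\log\mathbb E\Lambda^s\le C_su.$$
Letting $s\downarrow0$ completes the proof. ∎

## Appendix C: Proof of Lemma 4

Put
$$j_0=\lfloor3\log_2K\rfloor-1,\qquad u=2^{(J(F)-j_0)_+},\qquad\tilde v=\lfloor v/u\rfloor,\qquad\tilde F=|\tilde v|.$$
The monitor knows $u$. We have $\tilde F<K^3$, and $F/u>K^3/4$ if $u>1$. The description begins with $\tilde F$, which costs at most $3\log K$ nats.

*Case 1: $\tilde F<K^{3/4}$.* For large $K$ this forces $u=1$. Let $g$ consist of any $\lceil nF/K\rceil\le K^{1/4}+1$ events of the backlog, and list their counters. This costs at most $n$ nats for large $K$, and (8) holds.

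*Case 2: $\tilde F\ge K^{3/4}$.* Put $z=(1-\varepsilon)\tilde F/K$ and $w=\lfloor n\psi(z)\rfloor$. For large $K$, (6) gives
$$w\le n(\tilde F/K+1/2)\le\tilde FK^{-1/4}.$$
Hence $w(1+\log w)\le\tilde FK^{-1/4}(1+3\log K)\le\varepsilon\tilde F$, so $\tilde v$ satisfies (5). Also,
$$n\psi(\tilde F/K)\ge\frac{\sqrt K}{\log(1+K^{1/4})}\ge\frac1\varepsilon,$$
so (6) gives $w\ge(1-2\varepsilon)n\psi(\tilde F/K)\ge1$.

Let $\tilde g\le\tilde v$ be a codeword from Lemma 3, and put $g=u\tilde g$. The monitor can compute $z$ and $w$ from $\tilde F$. Since $(1+1/z)^w\le e^n$ and $w<K^3$, the index of $\tilde g$ costs at most $n+8\log K+\log2$ nats. The whole description therefore fits in $b$ bits. Moreover, $|g|<2uw\le2FK^{-1/4}\le F/2$.

If $u=1$, the lower bounds in (8) follow from the bound on $w$ and from $\psi(F/K)\ge F/K$. If $u>1$, then $u\tilde F\ge F-Ku\ge(1-\varepsilon)F$, and (6) gives $F/K\ge(1-\varepsilon)\psi(F/K)$. Therefore
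$$|g|\ge uw\ge(1-2\varepsilon)\frac{nu\tilde F}K\ge(1-4\varepsilon)\,n\psi(F/K),$$
which again gives (8). ∎
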